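# When the Same-Decision Probability Depends on the Sensor Model: A Sharp Exponent of 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The same-decision probability of a decision based on noisy sensors depends on a prior over the sensors' causal mechanisms, which their error rates do not determine. Choi, Xue and Darwiche proposed two such priors and observed that they give nearly the same answers when the rates are small. We determine how far this observation extends.

Consider $n$ binary sensors with independent mechanisms and error rates at most $\varepsilon\le 1/4$. Over all Bayesian networks and all readings, the largest difference between the two resulting variances of the posterior is $\Theta(\min\{1,\ n\varepsilon^2,\ (n\varepsilon^{7/3})^{3/4}\})$. When $n=o(\varepsilon^{-7/3})$, the two same-decision probabilities agree in every network, up to a vanishing error and a vanishing shift of the threshold. The exponent cannot be improved. With a sufficiently large constant times $\varepsilon^{-7/3}$ sensors, there are a polynomial-size network, a reading and a fixed interval of thresholds for which one prior gives a confidence of at least 99.9% and the other at most 2.2%. When the difference in variance is averaged over readings, the critical exponent is 3.

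*Keywords:* Bayesian networks, same-decision probability, noisy sensors, causal mechanisms, sensitivity analysis, lower bounds

## 1. Introduction

A measure of confidence should itself be robust to assumptions that its user cannot check. This concern arises for the *same-decision probability* of Choi et al. (2012), which is the probability that a threshold-based decision would survive the disclosure of some hidden variables. Later work has developed exact algorithms for this query (Chen et al., 2014; Oztok et al., 2016) and studied its dependence on the threshold (Renooij, 2018). We study its dependence on the semantics given to noisy sensors.

In this application, the hidden variables say whether each sensor is truthful, lying or stuck. The false positive and false negative rates leave one parameter free, namely the probability of lying. The same ambiguity is familiar from work on counterfactual probabilities (Balke and Pearl, 1994; Tian and Pearl, 2000). Choi et al. resolve it in two ways: either sensors never lie, or the tendencies to produce false positives and false negatives are independent. They note that these assumptions merge as the error rates vanish, and they report nearly identical results on a network with six sensors.

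For a fixed number of sensors, the agreement is easy to explain. Our question is how many sensors it can withstand. We know of no earlier bound for this question. Sensitivity bounds based on ratios of probabilities (Chan and Darwiche, 2005) do not apply, since one prior gives zero probability to a state that the other allows. For rates at most $\varepsilon$, a union bound handles $n\ll\varepsilon^{-1}$ sensors, and changing one sensor at a time handles $n\ll\varepsilon^{-2}$. In the other direction, a standard construction from coding theory separates the two priors when $n\gg\varepsilon^{-3}$.

We show that the answer is $\varepsilon^{-7/3}$, once a vanishing shift of the threshold is allowed. First, we show that the disagreement between the priors is controlled by the variance that Choi et al. use in their Chebyshev bound. Second, we bound the change in this variance for every network and every reading. Third, we construct polynomial-size networks that attain this bound within a constant factor. Sufficiently far beyond the critical number of sensors, the mechanisms in these networks say almost nothing about the hypothesis under one prior, and almost determine it under the other.

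Our results concern binary sensors whose mechanisms are independent of one another. The lower bound uses the probabilistic method and has large constants, so it identifies the scaling and is not meant as a realistic diagnostic model. It also uses a worst-case reading. We treat typical readings separately and show that their critical exponent is 3.

## 2. An Introductory Example

A sensor $S$ reports on a variable $X$, and both take values in $\{+,-\}$. Its mechanism $H$ selects one of the four functions from $X$ to $S$. Given a false positive rate $a$ and a false negative rate $b$, every compatible prior has the following form.

| $H$ | behavior | $Pr(H)$ |
|---|---|---|
| $\mathsf t$ | truthful | $1-a-b+\lambda$ |
| $\mathsf l$ | lying | $\lambda$ |
| $\mathsf p$ | stuck positive | $a-\lambda$ |
| $\mathsf n$ | stuck negative | $b-\lambda$ |

The two proposals of Choi et al. are $\lambda=0$, which we call the *no-lying prior*, and $\lambda=ab$, which we call the *independence prior*.

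Let $d$ be a hypothesis, $\mathbf e$ the sensor readings and $\mathbf H$ the mechanisms. Suppose a decision is made because $Pr(d\mid\mathbf e)\ge T$. Its same-decision probability is $\mathcal P(Q\ge T)$, where $Q=Pr(d\mid \mathbf e,\mathbf H)$ and $\mathbf H$ is distributed according to $Pr(\mathbf H\mid\mathbf e)$. The mean of $Q$ is $Pr(d\mid\mathbf e)$ under either prior, but its distribution depends on the prior.

The first example of Choi et al. has two positive readings, rates $0.1$ and threshold $0.6$. The independence prior gives a same-decision probability of $0.9750$ and a variance of $0.00582$. Recomputing with the no-lying prior gives $0.9735$ and $0.00455$.

Consider instead $n$ sensors with rates $\varepsilon<1/2$, all attached to one variable $X$ and all reading positive. For a small $\xi>0$, let

$$Pr(X{=}+)=\xi,\qquad Pr(d\mid X{=}+)=1,\qquad Pr(d\mid X{=}-)=\frac{1/2-\xi}{1-\xi},$$

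and let $T=1/2$. If all sensors are stuck, then $Q=1/2$. If one is truthful, then $Q=1$. If one is lying, then $Q<1/2$.

The no-lying prior therefore gives a same-decision probability of 1. As $\xi\to0$, however, we have $Pr(X{=}-\mid\mathbf e)\to1$. Given $X=-$ and $\mathbf e$, each sensor lies with probability $\varepsilon$ under the independence prior, so its same-decision probability tends to $(1-\varepsilon)^n$. With sixty sensors and $\varepsilon=0.05$, the two answers are 100% and 4.6%.

This disagreement is fragile, since lowering the threshold by $\xi$ removes it. We want to know when the priors can disagree in a way that no small adjustment of the threshold repairs.

## 3. The Variance Gap

We compare the no-lying prior with any prior in which lying accounts for at most a fraction $\rho$ of each error rate. From now on, $0<\varepsilon\le1/4$ and $0<\rho\le1$.

**Definition 1.** *An $(n,\varepsilon,\rho)$-**scenario** starts from a Bayesian network with a hypothesis $d$ and binary variables $X_1,\dots,X_n$, not necessarily distinct. For each $i$, we add a new root $H_i$ and a sensor $X_i\to S_i\leftarrow H_i$, with rates $a_i,b_i\in(0,\varepsilon]$ and lying probability*

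$$0\le\lambda_i\le\rho\min\{a_i,b_i\}.$$

*We also fix a reading $\mathbf e$ of the sensors. Let $Q_\lambda$ be the random variable $Pr(d\mid\mathbf e,\mathbf H)$, and let $Q_0$ be its counterpart when every $\lambda_i$ is replaced by zero. The **variance gap** is*

$$\Delta=\mathrm{Var}[Q_\lambda]-\mathrm{Var}[Q_0].$$

The independence prior is covered by $\rho=\varepsilon$. We call a scenario *uniform* if $a_i=b_i=\varepsilon$ and $\lambda_i=\rho\varepsilon$ for all $i$. A uniform scenario with $\rho=\varepsilon$ uses exactly the independence prior.

We show in Section 4 that $Q_0$ and $Q_\lambda$ can be coupled so that $\Delta=\mathrm E[(Q_\lambda-Q_0)^2]$. Markov's inequality then gives, for every $T$ and every $\gamma>0$,

$$\mathcal P(Q_0\ge T+\gamma)-\frac{\Delta}{\gamma^2}\ \le\ \mathcal P(Q_\lambda\ge T)\ \le\ \mathcal P(Q_0\ge T-\gamma)+\frac{\Delta}{\gamma^2}.\tag{1}$$

Thus the two same-decision probabilities agree within $\Delta^{1/3}$, after a shift of the threshold by $\Delta^{1/3}$. Our main result determines the largest possible gap.

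**Theorem 1.** *Let*

$$\Psi=\min\{1,\ \rho n\varepsilon,\ \rho(n\varepsilon)^{3/4}\}.$$

*Every $(n,\varepsilon,\rho)$-scenario satisfies $0\le\Delta\le3\Psi$. Conversely, there is an absolute constant $c_0>0$ such that, for all $n$, $\varepsilon$ and $\rho$, some uniform scenario of size polynomial in $n$ satisfies $\Delta\ge c_0\Psi$.*

For the two priors of Choi et al., we have $\Psi=\min\{1,n\varepsilon^2,(n\varepsilon^{7/3})^{3/4}\}$. The worst-case gap therefore tends to zero if and only if $n\varepsilon^{7/3}\to0$. The next theorem shows what can happen to the same-decision probability beyond this point.

**Theorem 2.** *For all $\pi,\eta\in(0,1)$ there is a constant $K$ with the following property. Whenever $\rho(n\varepsilon)^{3/4}\ge K$, some uniform scenario of size polynomial in $n$ has $|Pr(d\mid\mathbf e)-\pi|\le\eta$ and*

$$\mathcal P(Q_0\ge T)\ge1-\eta,\qquad \mathcal P(Q_\lambda\ge T)\le\pi+2\eta$$

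*for every threshold $T$ with $\eta<T\le\pi-\eta$.*

The decision is confirmed at each of these thresholds. Take $\eta=0.001$, for example. With $\pi=0.51$ and $T=0.5$, the two confidences are at least 99.9% and at most 51.2%. With $\pi=0.02$ and any $T\in(0.001,0.019]$, they are at least 99.9% and at most 2.2%.

We prove the upper bound in Section 4 and the lower bounds in Section 6.

## 4. Bounding the Variance Gap

### 4.1. Coupling the Two Priors

We may assume that all readings are positive. For a negative reading, we exchange the labels $+$ and $-$ in that sensor's input and output, which only exchanges $a_i$ with $b_i$ and $\mathsf p$ with $\mathsf n$. Let $I$ be the indicator of $d$, and put

$$\alpha_i=\frac{a_i}{1-b_i}\le\frac13,\qquad \rho_i=\frac{\lambda_i}{a_i}\le\rho,\qquad m=\sum_i\alpha_i\le\frac43n\varepsilon .$$

Draw $(I,\mathbf X)$ from its distribution given $\mathbf e$, which is the same under both priors. Then perform two steps, independently for each sensor.

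1. If $X_i=-$, set $H_i^0=\mathsf p$. If $X_i=+$, set $H_i^0=\mathsf p$ with probability $\alpha_i$, and set $H_i^0=\mathsf t$ otherwise.
2. Toss a fresh coin with probability $\rho_i$ of heads. If it shows heads and $H_i^0=\mathsf p$, set $H_i^\lambda=\mathsf t$ when $X_i=+$ and $H_i^\lambda=\mathsf l$ when $X_i=-$. In all other cases, set $H_i^\lambda=H_i^0$.

For an observation $\mathbf Y$, let $L(\mathbf Y)=\mathrm E[(I-\mathrm E[I\mid\mathbf Y])^2]$. This is the least mean squared error with which $I$ can be predicted from $\mathbf Y$.

**Lemma 1.** *The vectors $\mathbf H^0$ and $\mathbf H^\lambda$ have the distributions of the mechanisms under the two priors, given $\mathbf e$, $I$ and $\mathbf X$. Moreover, $Q_\lambda=\mathrm E[I\mid\mathbf H^0,\mathbf H^\lambda]$, and*

$$\Delta=\mathrm E[(Q_\lambda-Q_0)^2]=L(\mathbf H^0)-L(\mathbf H^\lambda).$$

**Proof** Given the readings, $I$ and $\mathbf X$, the mechanisms are independent. If $X_i=+$, the sensor is stuck with probability $(a_i-\lambda_i)/(1-b_i)=\alpha_i(1-\rho_i)$ and is truthful otherwise. If $X_i=-$, it is lying with probability $\rho_i$ and is stuck otherwise. These are the probabilities that the two steps produce, and setting $\lambda_i=0$ gives those of Step 1.

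If $H_i^\lambda\in\{\mathsf p,\mathsf l\}$, then $H_i^0=\mathsf p$. If $H_i^\lambda=\mathsf t$, then $X_i=+$ is already known. Hence $\mathbf H^0$ is independent of $(I,\mathbf X)$ given $\mathbf H^\lambda$, which proves the formula for $Q_\lambda$. It follows that $Q_0=\mathrm E[Q_\lambda\mid\mathbf H^0]$, and the last two equalities follow by orthogonality. □

The two vectors coincide if every coin shows tails. So even at a fixed threshold, the same-decision probabilities differ by at most $1-(1-\rho)^n$. For $\rho=\varepsilon$, the example of Section 2 shows that this bound is best possible.

### 4.2. Comparing Observations

Both $\mathbf H^0$ and $\mathbf H^\lambda$ are *erasure observations*. By this we mean that, independently for each $i$, the value of $X_i$ is either disclosed or erased, with an erasure probability $c_i^-$ or $c_i^+$ that depends only on that value. We use two ways of comparing such observations.

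The first changes one coordinate at a time, in the spirit of the channel comparisons of Csiszár and Körner (1978). Fix the outcome $\mathbf y$ of all coordinates except $i$. Let $z$ be the probability of $X_i=-$ given $\mathbf y$, and let $q_\pm=\mathrm E[I\mid\mathbf y,X_i=\pm]$. We may assume $0<z<1$, since coordinate $i$ is otherwise irrelevant.

Unless coordinate $i$ is erased, it determines $X_i$. The law of total variance therefore shows that the mean squared error given $\mathbf y$ is

$$\mathrm E\big[\mathrm{Var}[I\mid\mathbf y,X_i]\ \big|\ \mathbf y\big]+(q_+-q_-)^2R_i,\qquad R_i=\frac{zc_i^-\cdot(1-z)c_i^+}{zc_i^-+(1-z)c_i^+}.\tag{2}$$

Only $R_i$ depends on the erasure probabilities of coordinate $i$. If changing them increases $R_i$ by at most $\beta_i\ge0$ for every $z$, then it increases $L$ by at most $\beta_i$. Changing all coordinates in turn increases $L$ by at most $\sum_i\beta_i$.

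The second comparison uses total variation distance. Applying the optimal predictor for $\mathbf Y$ to another observation $\mathbf Y'$ gives

$$L(\mathbf Y')-L(\mathbf Y)\le d_{\mathrm{TV}}\big((I,\mathbf Y'),(I,\mathbf Y)\big),\tag{3}$$

because the squared error lies in $[0,1]$. To bound this distance, we use Pinsker's inequality and bound each coordinate's Kullback–Leibler divergence by its $\chi^2$-divergence. For two vectors of independent bits with means $x_i$ and $y_i$, this gives

$$d_{\mathrm{TV}}\le\Big(\frac12\sum_i\frac{(x_i-y_i)^2}{y_i(1-y_i)}\Big)^{1/2}.\tag{4}$$

The exponent $3/4$ comes from using both comparisons, with an intermediate observation between them.

**Theorem 3.** *Every $(n,\varepsilon,\rho)$-scenario satisfies $\Delta\le\min\{\rho m,\ 2\rho m^{3/4}\}$.*

**Proof** For a parameter $\theta\in(\rho,1)$, define an erasure observation $\mathbf Y$ by the middle row below.

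| observation | $c_i^-$ | $c_i^+$ |
|---|---|---|
| $\mathbf H^0$ | $1$ | $\alpha_i$ |
| $\mathbf Y$ | $1$ | $(1-\theta)\alpha_i$ |
| $\mathbf H^\lambda$ | $1-\rho_i$ | $(1-\rho_i)\alpha_i$ |

Put $v=(1-z)\alpha_i$ and $v'=(1-\theta)v$. The three values of $R_i$ are, respectively,

$$\frac{zv}{z+v},\qquad\frac{zv'}{z+v'},\qquad(1-\rho_i)\frac{zv}{z+v}.$$

The first exceeds the third by at most $\rho v\le\rho\alpha_i$. Hence $\Delta\le\rho m$, which also proves the theorem when $m\le1$.

Now let $m>1$. The second value exceeds the third by at most

$$\frac{zv'}{z+v'}-(1-\rho)\frac{zv}{z+v}=\frac{v}{(z+v)(z+v')}\cdot z\big(\rho v'-(\theta-\rho)z\big).$$

The first factor on the right is at most $1/v'$. By completing the square, the second is at most $\rho^2v'^2/(4(\theta-\rho))$. Since $v'\le\alpha_i$, we obtain

$$L(\mathbf Y)-L(\mathbf H^\lambda)\le\frac{\rho^2m}{4(\theta-\rho)}.$$

Next, we apply (4) conditionally on $(I,\mathbf X)$ and then use (3):

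$$L(\mathbf H^0)-L(\mathbf Y)\le\Big(\frac12\sum_i\frac{\theta^2\alpha_i}{1-\alpha_i}\Big)^{1/2}\le\theta\sqrt m .$$

Choose $\theta=\rho(1+m^{1/4}/2)$. If $\theta<1$, adding the last two inequalities gives

$$\Delta\le\rho\,(m^{3/4}+m^{1/2})\le2\rho m^{3/4}.$$

If $\theta\ge1$, then $2\rho m^{3/4}\ge1$ and the bound holds trivially. □

Since $\Delta\le1/4$ and $m\le4n\varepsilon/3$, the upper bound of Theorem 1 follows.

## 5. On Typical Sensor Readings

A same-decision probability is reported for the reading at hand, and Theorem 1 covers every such reading. If we only ask for agreement on average, more sensors can be tolerated. Let $\bar\Delta=\sum_{\mathbf e}Pr(\mathbf e)\Delta(\mathbf e)$.

**Theorem 4.** *Under the assumptions of Definition 1, $\bar\Delta\le\rho\sqrt{2n\varepsilon}$. Along any sequence of parameters with $\rho\sqrt{n\varepsilon}\to\infty$, there are networks with uniform sensor parameters for which $\bar\Delta\to1/4$.*

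**Proof** The mechanisms and readings together disclose $X_i$ for exactly those sensors that are not stuck. Before we condition on a reading, the mechanisms are independent of $(I,\mathbf X)$. Thus $\bar\Delta$ is the difference in $L$ between two erasure observations, now taken under the prior distribution of $(I,\mathbf X)$. Their erasure probabilities are $s_i=a_i+b_i$ and $s_i-2\lambda_i$, whatever the value of $X_i$. Since $2\lambda_i\le\rho s_i$ and $s_i\le2\varepsilon\le1/2$, inequalities (3) and (4) give the upper bound.

For the second claim, we use linear coding as in the wiretap channel of Ozarow and Wyner (1984). Let $\nu$ be the integer nearest to $n(1-2\varepsilon+\rho\varepsilon)$, and let $U$ be uniform in $\mathbb F_2^\nu$. Given vectors $v_0,\dots,v_n$, let $I=\langle v_0,U\rangle$ and let $X_i$ encode $\langle v_i,U\rangle$. Then $L$ is one quarter of the probability that $v_0$ lies outside the span of the vectors whose sensors are not stuck.

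Choose the vectors independently and uniformly. If $J$ sensors are not stuck, this probability is at least $1-2^{J-\nu}$. It is also at most $2^{\nu-J}$, by a union bound over the nonzero vectors that could be orthogonal to all $J$ of them.

Under the two priors, $J$ has mean $\nu\mp\rho n\varepsilon+O(1)$ and standard deviation at most $\sqrt{2n\varepsilon}=o(\rho n\varepsilon)$. Hence the expected value of $L$ tends to $1/4$ under the no-lying prior and to $0$ under the other. Some choice of vectors does at least as well as this average. □

For $\rho=\varepsilon$, the critical number of sensors is now $\varepsilon^{-3}$. Any example with a constant gap at $\varepsilon^{-7/3}$ must therefore rely on atypical readings.

## 6. Worst-Case Examples

In this section, all scenarios are uniform and all readings are positive. The hypothesis $d$ is $D=+$, and we write $\alpha=\varepsilon/(1-\varepsilon)$. Any sensors that we do not need are attached to an isolated variable, where they have no effect on $Q_0$ or $Q_\lambda$.

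### 6.1. Few Sensors

Let $n_1=\min\{n,\lceil1/(4\varepsilon)\rceil\}$. Take $X_1,\dots,X_{n_1}$ to be independent and uniform, and let $D$ be their parity. The posterior of $d$ is $1/2$ if one of these sensors is stuck, and is $0$ or $1$ otherwise.

Given $\mathbf e$, the sensors are stuck independently, with probability $2\varepsilon$ under the no-lying prior and $2\varepsilon(1-\rho)$ under the other. Since $(1-2\varepsilon)^{n_1-1}\ge1/2$, we get

$$\Delta=\frac{(1-2\varepsilon+2\rho\varepsilon)^{n_1}-(1-2\varepsilon)^{n_1}}4\ \ge\ \frac{\rho n_1\varepsilon}4\ \ge\ \frac\rho4\min\Big\{n\varepsilon,\frac14\Big\}.\tag{5}$$

This proves the lower bound of Theorem 1 whenever $n\varepsilon$ is at most an absolute constant.

### 6.2. Many Sensors

Let $n_0$ be the largest power of two not exceeding $n$. We use $n_0$ sensors, so that $m=n_0\alpha\ge n\varepsilon/2$. Let $A=\{i:X_i=-\}$ be the set of sensors whose readings are wrong. Under the no-lying prior, the mechanisms disclose only the set $B$ of stuck sensors, which consists of $A$ and about $m$ others. Under the other prior, each member of $A$ is exposed as a liar with probability $\rho$. We want a large set $A$ such that $B$ hides $D$, while $B$ together with a single member of $A$ reveals it.

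The idea is to treat sensors as letters and to give each value of $D$ its own dictionary. The set $A$ consists of the letters of about $m^{1/4}$ words from the dictionary of $D$, each of length about $m^{1/2}$. The dictionaries are so large that about $m^{1/2}$ words of each can be spelled within $B$ by chance. The $m^{1/4}$ chosen words are then lost in the fluctuation of this count. Yet the words that can be spelled cover only a small part of $B$, so one exposed liar identifies the correct dictionary. This allows about $m^{3/4}$ wrong readings.

To make this precise, fix $0<\delta\le1/100$, assume $m\ge\delta^{-8}$, and set

$$\ell=\lfloor\delta\sqrt m/4\rfloor,\qquad r=\lfloor\delta^2m^{1/4}\rfloor,\qquad k=r\ell,$$

$$M_0=m+(1-\alpha)k,\qquad N=\big\lceil\sqrt m\,(n_0/M_0)^\ell\big\rceil .$$

Both $\ell$ and $r$ are at least 1, so

$$\delta^3m^{3/4}/16\ \le\ k\ \le\ \delta^3m^{3/4}/4.\tag{6}$$

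Also $m\le M_0\le n_0$, which gives $N\ge\sqrt m\ge r+2$ and $2N\le n_0^\ell$.

Identify the field with $n_0^\ell$ elements with the words of length $\ell$ over $\{1,\dots,n_0\}$, by cutting binary representations into blocks. Let $J_+$ consist of the first $N$ field elements in binary order, and $J_-$ of the next $N$. For each polynomial $g$ of degree at most $r+1$ over this field, define a network $\mathcal N_g$ as follows.

1. Draw $D$ with probabilities $\pi_+=\pi$ and $\pi_-=1-\pi$.
2. Draw a uniformly random tuple $\mathbf j=(j_1,\dots,j_r)$ of distinct elements of $J_D$.
3. Let $A$ be the set of letters in the words $g(j_1),\dots,g(j_r)$, and set $X_i=-$ exactly when $i\in A$.

This network has polynomial size, as we check in the Appendix. Under the no-lying prior, its posterior distribution is

$$Pr(D{=}c,\mathbf j,B\mid\mathbf e)\ \propto\ \pi_c\,[A\subseteq B]\,\alpha^{|B|}(1-\alpha)^{n_0-|B|}.\tag{7}$$

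To find a good polynomial, we use the planting method (see Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2022, apply it to a set hidden in independent noise). Let $\mathcal P^*$ be the distribution on $(g,D,\mathbf j,B)$ that is proportional to the right side of (7), with $g$ also varying. Extend it by the independent coins of Section 4.1, and write $\mathrm E^*$ for its expectation.

Conditioned on $g$, this is exactly the coupling of Lemma 1 for $\mathcal N_g$. We compute $Q_0$ and $Q_\lambda$ in that network. An expectation under $\mathcal P^*$ is thus a weighted average of the corresponding expectations in the networks $\mathcal N_g$.

Let $F$ be the event that one of the $n_0$ sensors is lying in $\mathbf H^\lambda$, and let $\kappa=1-(1-\rho)^k$. Given $(g,D,\mathbf j,B)$, the probability of $F$ is $1-(1-\rho)^{|A|}$. This is always at most $\kappa$. By concavity, it is at least $\kappa/2$ when $|A|\ge k/2$. The following lemma is proved in the Appendix.

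**Lemma 2.** *The distribution $\mathcal P^*$ satisfies:*

*(a) $\mathcal P^*(|A|<k/2)\le\delta$;*

*(b) $\mathcal P^*(|Q_0-\pi|>\delta)\le3\delta$;*

*(c) $\mathrm E^*[(Q_\lambda-I)^2\,\mathbf 1_F]\le2\delta\kappa$.*

**Proof of Theorem 1** Only the lower bound remains. Take $\pi=1/2$ and $\delta=1/100$. If $n\varepsilon<2\delta^{-8}$, we use (5). Otherwise $m\ge\delta^{-8}$, and parts (a) and (b) of Lemma 2 give

$$\mathrm E^*[(Q_0-I)^2\mathbf 1_F]\ge(1/2-\delta)^2(1-4\delta)\,\kappa/2\ge0.11\,\kappa .$$

We have $Q_\lambda=\mathrm E^*[I\mid g,\mathbf H^0,\mathbf H^\lambda]$, and these conditioning variables determine both $Q_0$ and $F$. Orthogonality and part (c) therefore give

$$\mathrm E^*[(Q_\lambda-Q_0)^2\mathbf 1_F]=\mathrm E^*[(Q_0-I)^2\mathbf 1_F]-\mathrm E^*[(Q_\lambda-I)^2\mathbf 1_F]\ge0.09\,\kappa .$$

By Lemma 1, some network $\mathcal N_g$ has $\Delta\ge0.09\,\kappa$. Finally, $\kappa\ge1-e^{-\rho k}\ge\frac12\min\{1,\rho k\}$. The result follows from (6) and $m\ge n\varepsilon/2$. □

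**Proof of Theorem 2** Take $\delta=\min\{1/100,\eta^3/8\}$. The hypothesis gives $m\ge K^{4/3}/2$, since $\rho\le1$. For large enough $K$ we thus have $m\ge\delta^{-8}$, and (6) gives $\rho k\ge\delta^3K/32$. Increasing $K$ if necessary, we also have $e^{-\rho k/2}\le\delta$.

By part (a) of Lemma 2, the event $F$ fails with probability at most $2\delta$. Part (c) then gives $\mathrm E^*[(Q_\lambda-I)^2]\le4\delta$, and part (b) gives $\mathrm E^*|Q_0-\pi|\le4\delta$. Hence some network $\mathcal N_g$ satisfies

$$\mathrm E|Q_0-\pi|+\mathrm E[(Q_\lambda-I)^2]\le8\delta\le\eta^3 .$$

In this network, $Pr(d\mid\mathbf e)=\mathrm E[Q_0]$ is within $\eta$ of $\pi$. For $\eta<T\le\pi-\eta$, Markov's inequality gives

$$\mathcal P(Q_0<T)\le\mathcal P(|Q_0-\pi|>\eta)\le\eta$$

and

$$\mathcal P(Q_\lambda\ge T)\le Pr(d\mid\mathbf e)+\mathcal P(|Q_\lambda-I|>\eta)\le\pi+2\eta.\qquad\square$$

## 7. Conclusion

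We determined, within a constant factor, how much the possibility of lying can change the variance of a posterior based on binary sensors with independent mechanisms. For the two priors of Choi et al., three scales emerge. In each row below, agreement holds in every network when $n$ is of smaller order than the stated value, and fails in some network when $n$ is of larger order.

| quantity required to agree | readings | critical number of sensors |
|---|---|---|
| same-decision probability at exactly the same threshold | all | $\varepsilon^{-1}$ |
| variance, and same-decision probability up to a vanishing threshold shift | all | $\varepsilon^{-7/3}$ |
| variance | on average | $\varepsilon^{-3}$ |

Our worst-case networks have polynomial size, but we make no claim about their treewidth. We leave open whether the exponent $7/3$ can be attained when the treewidth and the variable cardinalities are bounded.

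## Appendix A. On the Networks $\mathcal N_g$

We first check the size of $\mathcal N_g$. A field element has $\ell\log_2n_0$ bits, and $\ell,r\le n$. To draw $j_i$, we draw a uniform integer below $N-i+1$ and take the unused element of $J_D$ with that rank.

A uniform integer below a given bound can be generated exactly, one bit at a time. The probability of each bit depends only on its position and on a flag recording whether the earlier bits agree with those of the bound. Selecting the unused element, evaluating $g$ and testing membership in $A$ all have Boolean circuits of polynomial size. Representing their gates by deterministic CPTs gives a network with polynomially many variables, each having at most two parents. All variables except the mechanisms are binary.

**Proof of Lemma 2** Let $\mathbf w=(g(j_1),\dots,g(j_r))$ and $M=|B|$. A uniformly random polynomial of degree at most $r+1$ takes independent uniform values at any $r+2$ distinct points (Joffe, 1974). The weight in (7) depends on $g$ only through $\mathbf w$. Consequently,

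$$\mathcal P^*(\mathbf w,B)\ \propto\ [A\subseteq B]\,\alpha^{|B|}(1-\alpha)^{n_0-|B|},$$

and we have three facts.

- **(i)** Given $\mathbf w$, the set $B$ contains $A$ and contains each other letter independently with probability $\alpha$.
- **(ii)** Given $B$, the $k$ letters of $\mathbf w$ are independent and uniform in $B$.
- **(iii)** Given $D$, $\mathbf j$, $\mathbf w$, $B$ and the coins, the words $g(j)$ for $j\notin\{j_1,\dots,j_r\}$ are uniform and pairwise independent.

*The size of $A$.* By (i), $M$ is at least 1 and stochastically dominates a binomial variable $W$ with parameters $n_0$ and $\alpha$. Thus

$$\mathrm E^*\Big[\frac1M\Big]\le2\,\mathrm E\Big[\frac1{W+1}\Big]\le\frac2{(n_0+1)\alpha}\le\frac2m .$$

The difference $k-|A|$ is at most the number of pairs of positions in $\mathbf w$ that hold the same letter. By (ii),

$$\mathrm E^*[k-|A|]\le\binom k2\,\mathrm E^*\Big[\frac1M\Big]\le\frac{k^2}m.\tag{8}$$

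Markov's inequality and (6) give $\mathcal P^*(|A|<k/2)\le2k/m\le\delta$. This proves (a).

*The size of $B$.* Given $\mathbf w$, fact (i) shows that $M$ has mean $m+(1-\alpha)|A|$ and variance at most $m$. By (6) and (8),

$$\mathrm E^*|M-M_0|\le\sqrt m+k^2/m\le2\sqrt m .$$

Call $B$ *regular* if $|M-M_0|\le2\sqrt m/\delta$. Then $B$ is regular with probability at least $1-\delta$. For regular $B$ we have $\ell\,|M-M_0|/M_0\le1/2$. It follows that $M\ge m/2$ and $1/2\le(M/M_0)^\ell\le e^{1/2}$.

Put $\mu=N(M/n_0)^\ell$. The rounding in the definition of $N$ changes it by a factor of at most $1+m^{-1/2}$. Hence, for regular $B$,

$$\frac{\sqrt m}2\le\mu\le2\sqrt m\qquad\text{and}\qquad\frac{\mu\ell}M\le\delta.\tag{9}$$

*The stuck sensors hide the hypothesis.* For $c\in\{+,-\}$, let $Z_c$ count the indices $j\in J_c$ for which all letters of $g(j)$ lie in $B$. Summing (7) over $\mathbf j$ shows that the posterior weight of $D=c$ given $g$ and $B$ is proportional to

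$$\pi_c\,Z_c(Z_c-1)\cdots(Z_c-r+1).\tag{10}$$

Condition on $D$, $\mathbf j$, $\mathbf w$ and a regular $B$. By (iii), each $Z_c$ has variance at most $\mu$ and mean within $r$ of $\mu$. Put $s=\sqrt{\mu/\delta}$. From (9) and our choice of parameters,

$$r\le\delta^2\sqrt{2\mu}\le s\qquad\text{and}\qquad\mu\ge\delta^{-4}/2\ge36/\delta .$$

By Chebyshev's inequality, with probability at least $1-2\delta$ both counts lie within $2s$ of $\mu$. In that case $|Z_+-Z_-|\le4s$, and every factor $Z_c-i$ in (10) is at least $\mu-3s\ge\mu/2$. Therefore

$$\Big|\ln\frac{Q_0}{1-Q_0}-\ln\frac\pi{1-\pi}\Big|\le\sum_{i=0}^{r-1}\Big|\ln\frac{Z_+-i}{Z_--i}\Big|\le\frac{8rs}\mu\le8\sqrt2\,\delta^{3/2}\le4\delta .$$

A probability changes by at most one quarter of the change in its log-odds, so $|Q_0-\pi|\le\delta$. Adding the probability that $B$ is irregular proves (b).

*One liar reveals the hypothesis.* On the event $F$, let $i$ be the first lying sensor, so that $i\in A$. Define $\hat I=1$ if some word $g(j)$ with $j\in J_+$ contains $i$ and has all its letters in $B$. Otherwise, define $\hat I=0$. If $D=+$, one of the words in $\mathbf w$ has both properties, so $\hat I=I$.

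Suppose that $D=-$. Condition on $\mathbf j$, $\mathbf w$, a regular $B$, and coins for which $F$ holds. This fixes $i$. By (iii), each word indexed by $J_+$ is still uniform. A union bound and (9) show that $\hat I=1$ has probability at most

$$N\,\frac{\ell M^{\ell-1}}{n_0^\ell}=\frac{\mu\ell}M\le\delta .$$

Recall that $F$ has probability at most $\kappa$ given any $(g,D,\mathbf j,B)$. So the probability that $F$ holds and $B$ is irregular is at most $\delta\kappa$. The probability that $F$ holds, $B$ is regular and $\hat I\ne I$ is also at most $\delta\kappa$.

Both $F$ and $\hat I$ are determined by $(g,\mathbf H^0,\mathbf H^\lambda)$, and $Q_\lambda$ minimizes the conditional mean squared error given these variables. Hence

$$\mathrm E^*[(Q_\lambda-I)^2\mathbf 1_F]\le\mathcal P^*(F\text{ and }\hat I\ne I)\le2\delta\kappa,$$

which proves (c). □
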